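\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\errs}{\mathrm{err}^{\mathrm{sym}}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bl}{\mathbf{l}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
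\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the cost of symmetry in rank-2\\ Nonnegative Matrix Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much accuracy is lost when a nonnegative low-rank approximation of a symmetric nonnegative matrix is required to be symmetric, and we determine the worst-case ratio of the optimal Frobenius errors for every rank. It equals $1$ for rank one, exactly $\sqrt2$ for rank two, and it is infinite from rank three on. The upper bound for rank two comes from an explicit symmetrization of the factors, whose cost is linear in the dimension, and it is sharp even for adjacency matrices of simple graphs. For positive semidefinite input, we then show that every stationary point of the ordinary, unpenalized rank-2 problem is symmetric as soon as both factors have orthogonality defect at most $1/2$. This constant is also sharp.
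\end{abstract}

\section{Introduction}

A \emph{Nonnegative Matrix Factorization} (NMF) of rank $r$ of a matrix $X\in\R^{n\times n}$ is an expression $X=LR^\top$ in which $L,R\in\R^{n\times r}$ have no negative entries. The smallest possible $r$ is the \emph{nonnegative rank} $\rank_+X$ \cite{Gillis}. For a nonnegative matrix of rank at most $2$, it coincides with the usual rank \cite{Thomas}. We write $X\ge0$ and $X>0$ for entrywise inequalities, and $X\succeq0$ and $X\succ0$ for positive semidefiniteness and definiteness.

Suppose that the matrix $N\geq0$ to be approximated is symmetric, as happens for an undirected graph. One may then either ignore the symmetry or impose it, which leads to the two optimal errors
\begin{align*}
\err_r(N)&:=\min\{\|N-X\|_F:\ X\ge0,\ \rank_+X\le r\},\\
\errs_r(N)&:=\min\{\|N-Y\|_F:\ Y=Y^\top\ge0,\ \rank_+Y\le r\}.
\end{align*}
Lindy, Noferini and Van Dooren \cite{LNV} study both problems for $r=2$, with role modeling of graphs in mind. They parametrize the ``three way factorizations'' $Y=LML^\top$, with $L\ge0$ and $M=M^\top\ge0$, of a symmetric nonnegative matrix of rank $2$. They also propose a separate, symmetric version of the Alternating Nonnegative Least Squares (ANLS) method, and argue that its averaging step has little effect when all errors are small \cite[Section 4.1]{LNV}. This suggests a global question. \emph{How much larger than $\err_r(N)$ can $\errs_r(N)$ be?} Without sign constraints symmetry costs nothing, because one can truncate the eigenvalue decomposition. With them, let $\gamma_r$ be the least constant such that
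\[
\errs_r(N)\le\gamma_r\,\err_r(N)
\]
for all symmetric $N\ge0$ of all sizes, and let $\gamma_r=\infty$ if there is no such constant. We prove that
\[
\gamma_1=1,\qquad \gamma_2=\sqrt2,\qquad \gamma_r=\infty\quad(r\ge3).
\]
Only the first equality is classical. Rank two is thus the one case in which symmetry has a cost and this cost is bounded.

The qualitative question of when a best approximation is symmetric goes back to Catral, Han, Neumann and Plemmons \cite{CHNP}; we are not aware of any earlier bound on the ratio of the two errors. For exact factorizations, Kokol Bukov\v{s}ek and \v{S}migoc showed that a symmetric matrix of nonnegative rank $2$ has a symmetric three way factorization of the same inner size, and that this fails for nonnegative rank $3$ \cite[Corollary 2.1 and Example 2.3]{KBS}; see \cite{KG} for the semidefinite case of rank $2$. Exact examples give no information on $\gamma_r$, since $\err_r(N)$ and $\errs_r(N)$ vanish together. On the computational side, Vandaele \cite{Vandaele} proved that rank-$2$ approximation is strongly NP-hard, both in the form $LR^\top$ and in the form $LL^\top$.

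A related line of work adds a penalty proportional to $\|L-R\|_F^2$ to the objective and asks when stationary points satisfy $L=R$; see \cite{Hu,ZLLL} and the references therein. For nonnegative factors of rank at least $2$, the criteria that we know of need either a large enough penalty or exactly orthogonal columns. Our second result needs neither. If $N\geq0$ is positive semidefinite and the two columns of each factor form an angle of at least $\pi/3$, then stationarity alone makes $LR^\top$ symmetric. No smaller angle suffices.

Our notation follows \cite{LNV}. Vectors are in bold font, $\|\cdot\|$ is their Euclidean norm, and $\be_i$ is the $i$-th coordinate vector. The columns of the factors $L$ and $R$ are $\bl_1,\bl_2$ and $\br_1,\br_2$, the letter $P$ denotes a permutation matrix, and $\langle A,B\rangle:=\tr(A^\top B)$.

The paper is organized as follows. In Section \ref{sec:exact} we construct a symmetric nonnegative matrix of rank at most $2$ near any given rank-$2$ NMF (Theorem \ref{th:ball}). In Section \ref{sec:approx} we combine this construction with a family of extremal examples to compute $\gamma_r$ (Theorem \ref{th:main}). Section \ref{sec:stationary} deals with stationary points for semidefinite input (Theorem \ref{th:stationary}), and Section \ref{sec:conclusions} states what remains open.

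\section{Symmetrization of an exact rank-$2$ NMF}\label{sec:exact}

The symmetric part of a rank-$2$ NMF is nonnegative, but its rank may be $4$, and truncating its eigenvalue decomposition may create negative entries. We shall instead split $X$ into two rank-one terms and symmetrize each of them in a different way.

\subsection{Choice of the rank-one terms}

Lemma \ref{lem:split} below provides the splitting. Only its first term is required to be nonnegative, and the freedom gained in this way is spent on an orthogonality condition.

\begin{lemma}\label{lem:split}
Let $X=LR^\top$, where $0\le L,R\in\R^{n\times2}$ and $R^\top L>0$, and let $\lambda_1\ge|\lambda_2|$ be the (real) eigenvalues of $R^\top L$. Then there exist vectors $\bx,\by\ge0$ and $\bp,\bq\in\R^n$, and a sign $\varepsilon=\pm1$, such that $X=\bx\by^\top+\varepsilon\,\bp\bq^\top$ and
\begin{equation}\label{eq:split}
\|\bx\|=\|\by\|,\qquad \bx^\top\by=\lambda_1,\qquad \bp^\top\bq=|\lambda_2|,\qquad (\bx+\by)^\top\bp=0 .
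\end{equation}
\end{lemma}

\begin{proof}
Let $D$ be the diagonal matrix built from a positive right Perron vector of $R^\top L$. After replacing $(L,R)$ by $(LD,RD^{-1})$, both row sums of $R^\top L$ equal $\lambda_1$. Hence $\bx:=\bl_1+\bl_2$ satisfies $\br_1^\top\bx=\br_2^\top\bx=\lambda_1>0$. For $t\in[0,1]$, set
\begin{equation}\label{eq:family}
\by_t:=(1-t)\br_1+t\br_2,\qquad \bp_t:=t\bl_1-(1-t)\bl_2,\qquad \bq:=\br_1-\br_2 .
\end{equation}
Expanding the products gives $X=\bx\by_t^\top+\bp_t\bq^\top$. Moreover $\by_t\ge0$ and $\bx^\top\by_t=\lambda_1$, so that $\bp_t^\top\bq=\tr X-\lambda_1=\lambda_2$. The function
\begin{equation}\label{eq:f}
f(t):=\left(\frac{\bx}{\|\bx\|}+\frac{\by_t}{\|\by_t\|}\right)^{\!\top}\bp_t
\end{equation}
is continuous, and $f(0)\le0\le f(1)$ because $\bp_0=-\bl_2$ and $\bp_1=\bl_1$. Choose a root $t$ of $f$ and put $\by=\by_t$, $\bp=\bp_t$. Finally, multiply $\bx$ and $\by$ by reciprocal positive scalars so that their norms agree, choose $\varepsilon$ with $\varepsilon\lambda_2=|\lambda_2|$, and replace $\bq$ by $\varepsilon\bq$.
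\end{proof}

\subsection{An arithmetic and a geometric mean}

We now take the arithmetic mean of $\bx$ and $\by$, and a signed entrywise geometric mean of $\bp$ and $\bq$:
\begin{equation}\label{eq:means}
\ba:=\frac{\bx+\by}{2},\qquad
g_i:=\operatorname{sign}(p_i)\sqrt{\max(p_iq_i,0)},\qquad
\bw:=\sqrt{|\lambda_2|}\,\frac{\bg}{\|\bg\|},
\end{equation}
with $\bw:=\mathbf 0$ if $\lambda_2=0$. Since $\|\bg\|^2\ge\bp^\top\bq=|\lambda_2|$, the vector $\bw$ is well defined and $|w_i|\le|g_i|$ for all $i$.

\begin{theorem}\label{th:ball}
For every $0\le X\in\R^{n\times n}$ of rank at most $2$, there is a matrix $Y=Y^\top\ge0$ of rank at most $2$ such that
\begin{equation}\label{eq:ball}
\left\|Y-\frac{X+X^\top}{2}\right\|_F\le\left\|\frac{X-X^\top}{2}\right\|_F .
\end{equation}
Under the assumptions of Lemma \ref{lem:split}, one can take $Y=\ba\ba^\top+\varepsilon\,\bw\bw^\top$.
\end{theorem}

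\begin{proof}
Write $X=LR^\top$ with $L,R\ge0$, and suppose first that $R^\top L>0$. Let $Y=\ba\ba^\top+\varepsilon\,\bw\bw^\top$.

We begin with nonnegativity. Since $\ba\ge0$, only the pairs $(i,j)$ with $\varepsilon w_iw_j<0$ need attention. For such a pair, $p_i$ and $q_i$ have the sign of $w_i$, while $p_j$ and $q_j$ have the sign of $w_j$. Thus $\varepsilon p_iq_j$ and $\varepsilon p_jq_i$ are both negative, and the inequalities $X_{ij}\ge0$ and $X_{ji}\ge0$ read $|p_iq_j|\le x_iy_j$ and $|p_jq_i|\le x_jy_i$. It follows that
\[
|w_iw_j|\le|g_ig_j|=\sqrt{|p_iq_j|\,|p_jq_i|}\le\sqrt{x_iy_i}\sqrt{x_jy_j}\le a_ia_j ,
\]
that is, $Y_{ij}\ge0$.

For any real square matrix $Z$, the number $\tr(Z^2)$ is the squared Frobenius norm of its symmetric part minus that of its skew-symmetric part. Therefore \eqref{eq:ball} is equivalent to $\tr\big((X-Y)^2\big)\le0$. Put $\bb:=(\bx-\by)/2$. By \eqref{eq:split}, we have $\ba^\top\bb=\ba^\top\bp=0$ and $\|\ba\|^2=\lambda_1+\|\bb\|^2$. Hence
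\begin{align*}
\tr(X^2)&=\lambda_1^2+\lambda_2^2,\\
\tr(XY)&=\|\ba\|^4+\varepsilon(\bw^\top\ba)^2-\varepsilon(\bw^\top\bb)^2+(\bw^\top\bp)(\bw^\top\bq),\\
\tr(Y^2)&=\|\ba\|^4+2\varepsilon(\bw^\top\ba)^2+\lambda_2^2,
\end{align*}
and so
\begin{equation}\label{eq:trace}
\begin{split}
\tr\big((X-Y)^2\big)={}&-\|\bb\|^4-2\left[\lambda_1\|\bb\|^2-\varepsilon(\bw^\top\bb)^2\right]\\
&-2\left[(\bw^\top\bp)(\bw^\top\bq)-\lambda_2^2\right].
\end{split}
\end{equation}
The first bracket is nonnegative because $\|\bw\|^2=|\lambda_2|\le\lambda_1$. The second one vanishes if $\lambda_2=0$. Otherwise, observe that the numbers $g_ip_i$ and $g_iq_i$ are nonnegative and have product $g_i^4$. The Cauchy--Schwarz inequality then gives $(\bg^\top\bp)(\bg^\top\bq)\ge\|\bg\|^4$, whence
\[
(\bw^\top\bp)(\bw^\top\bq)\ge|\lambda_2|\,\|\bg\|^2\ge\lambda_2^2 .
\]
This proves \eqref{eq:ball} when $R^\top L>0$.

In general, add $\delta>0$ to every entry of $L$ and $R$, and let $\delta\to0$. The corresponding matrices $Y$ are bounded by \eqref{eq:ball}, and any of their limit points has the required properties.
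\end{proof}

Geometrically, Theorem \ref{th:ball} says that the ball having the segment from $X$ to $X^\top$ as a diameter always contains a symmetric nonnegative matrix of rank at most $2$. In particular, the construction returns $X$ whenever $X$ is symmetric, whichever factors $L,R$ it starts from.

Algorithm \ref{alg:sym} summarizes the construction. Once the Gram matrix of $[L\ \ R]$ is known, each evaluation of $f$ takes $\Theta(1)$ flops. The cost is therefore $\Theta(n)$ flops plus one scalar bisection. A nonnegative three way factorization of the output can then be obtained as in \cite[Section 2.4]{LNV}.

\medskip
\begin{algorithm}[H]
\KwData{Nonnegative factors $L,R\in\R^{n\times2}$ with $R^\top L>0$.}
\KwResult{$\ba,\bw,\varepsilon$ such that $Y=\ba\ba^\top+\varepsilon\bw\bw^\top\ge0$ satisfies \eqref{eq:ball} for $X=LR^\top$.}
Compute the eigenvalues $\lambda_1,\lambda_2$ and a right Perron vector $\bd$ of $R^\top L$.

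$L\gets L\,\mathrm{diag}(\bd)$; \ $R\gets R\,\mathrm{diag}(\bd)^{-1}$; \ $\bx\gets\bl_1+\bl_2$.

Find a root $t\in[0,1]$ of \eqref{eq:f}, and form $\by,\bp,\bq$ by \eqref{eq:family}.

Rescale $\bx$ and $\by$ to the same norm, keeping $\bx\by^\top$ fixed.

Choose $\varepsilon=\pm1$ with $\varepsilon\lambda_2\ge0$; \ $\bq\gets\varepsilon\bq$.

Form $\ba$ and $\bw$ by \eqref{eq:means}.
\caption{Symmetrization of a rank-$2$ NMF}\label{alg:sym}
\end{algorithm}

\section{Approximate NMF of a symmetric matrix}\label{sec:approx}

\subsection{An upper bound for rank $2$}

The matrix $Y$ of Theorem \ref{th:ball} is built from $X$ alone. Corollary \ref{cor:upper} shows that it is a good substitute for $X$ with respect to every symmetric target at once.

\begin{corollary}\label{cor:upper}
Let $X$ and $Y$ be as in Theorem \ref{th:ball}. Then every symmetric $N\in\R^{n\times n}$ satisfies
\[
\|N-Y\|_F\le\sqrt2\,\|N-X\|_F .
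\]
If $N\succeq0$, the same bound holds with $Y$ replaced by a matrix $WW^\top$, where $0\le W\in\R^{n\times2}$.
\end{corollary}

\begin{proof}
Let $S$ and $K$ be the symmetric and skew-symmetric parts of $X$. By \eqref{eq:ball},
\[
\|N-Y\|_F\le\|N-S\|_F+\|K\|_F\le\sqrt{2\|N-S\|_F^2+2\|K\|_F^2}=\sqrt2\,\|N-X\|_F .
\]
Now let $N\succeq0$. Projecting $Y$ onto the convex cone of positive semidefinite matrices does not increase its distance from $N$. The projection is either $Y$ itself or the rank-one term associated with its Perron eigenvalue, so it is still nonnegative. Finally, a nonnegative positive semidefinite matrix of rank at most $2$ has the form $WW^\top$ with $0\le W\in\R^{n\times2}$ \cite{KG}, \cite[Section 2.4]{LNV}.
\end{proof}

\subsection{A family of extremal examples}

The next examples have order $r+1$, the smallest order for which the errors can be nonzero. They have a dominant first row and column, which reduce the problem to one about a Schur complement; a similar device is used for a different purpose in \cite{Vandaele}.

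Let $r\ge2$, and let $0\le\bb\in\R^{r-1}$ have first entry $b_1=1$. The matrix $\bb\bb^\top+I-\be_1\be_1^\top$ is positive definite, as its quadratic form is $(\bb^\top\bz)^2+\sum_{i\ge2}z_i^2$. Hence we can fix $t>0$ such that
\[
C:=t\,(\bb\bb^\top+I-\be_1\be_1^\top)\succ\sqrt2\,\|\bb\|\,I .
\]
Note that $C\be_1=t\bb$. Fix also $\ba>0$ such that $\ba\ba^\top\ge C$ entrywise, and define, for $k>0$,
\begin{equation}\label{eq:Nk}
N_k:=\begin{bmatrix}k^2&k\ba^\top&0\\ k\ba&\ba\ba^\top-C&\bb\\ 0&\bb^\top&0\end{bmatrix}\ge0 .
\end{equation}

\begin{prop}\label{prop:lower}
The matrices \eqref{eq:Nk} satisfy $\err_r(N_k)\le1$ for all $k$, and
\[
\liminf_{k\to\infty}\ \errs_r(N_k)\ge\sqrt2\,\|\bb\| .
\]
The lower bound remains true if the constraint $\rank_+Y\le r$ in the definition of $\errs_r$ is relaxed to $\rank Y\le r$.
\end{prop}

\begin{proof}
Let $X$ be obtained from $N_k$ by setting the entry in position $(r+1,2)$, whose value is $1$, to zero. Since $C\be_1=t\bb$, we have
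\[
X\be_2+t\,X\be_{r+1}=\frac{a_1}{k}\,X\be_1 .
\]
Thus the first column of $X$ is a nonnegative combination of the other $r$ columns. This shows that $\rank_+X\le r$ and $\err_r(N_k)\le1$.

Suppose that the lower bound fails. Then, along a sequence $k\to\infty$, there are singular symmetric matrices $Y_k\ge0$ such that $Y_k-N_k$ converges to a matrix of Frobenius norm less than $\sqrt2\|\bb\|$. The Schur complements of the $(1,1)$ entry in $Y_k$ are singular, and so is their limit, which has the form
\[
\begin{bmatrix}-C+F&\bb+\bff\\ (\bb+\bff)^\top&h\end{bmatrix},
\qquad \|F\|_F^2+2\|\bff\|^2<2\|\bb\|^2 .
\]
Here $h\ge0$, because $h$ is the limit of the last diagonal entry of $Y_k$. The choice of $t$ gives $C-F\succ0$, and therefore singularity means that
\[
h+(\bb+\bff)^\top(C-F)^{-1}(\bb+\bff)=0 .
\]
This forces $\bff=-\bb$, contradicting $\|\bff\|<\|\bb\|$.
\end{proof}

In words, a nonsymmetric approximation of $N_k$ only needs to delete one entry of the last row, whereas a symmetric one must essentially delete the whole last row and column. We can now answer the question of the introduction.

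\begin{theorem}\label{th:main}
We have $\gamma_1=1$, $\gamma_2=\sqrt2$, and $\gamma_r=\infty$ for every $r\ge3$.
\end{theorem}

\begin{proof}
For $r=1$, the rank-one term given by a nonnegative Perron vector of $N$ is symmetric and nonnegative, and it is optimal by the Eckart--Young theorem. Corollary \ref{cor:upper}, applied to a best approximation $X$, gives $\gamma_2\le\sqrt2$. Proposition \ref{prop:lower} gives $\gamma_r\ge\sqrt2\|\bb\|$ for every admissible $\bb$. When $r=2$ we have $\|\bb\|=1$, and when $r\ge3$ the entry $b_2$ is arbitrarily large.
\end{proof}

\begin{remark}
It follows that the right-hand side of \eqref{eq:ball} cannot be multiplied by any constant $c<1$, since the proof of Corollary \ref{cor:upper} would then give $\gamma_2\le\sqrt{1+c^2}$. For the same reason, the analogue of \eqref{eq:ball} for a rank $r\geq3$ fails with every constant.
\end{remark}

Example \ref{ex:graph} shows that entries of widely different sizes are not needed in order to approach $\sqrt2$.

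\begin{example}\label{ex:graph}
For $r=2$ we may take $t=2$ and $\ba=\sqrt2$, so that
\[
N_k=\begin{bmatrix}k^2&\sqrt2\,k&0\\ \sqrt2\,k&0&1\\0&1&0\end{bmatrix}.
\]
Given positive integers $k$ and $s$, consider the simple graph made of a clique on $2sk^2$ vertices and of two independent sets on $4s$ and $s$ vertices, where the second of these three groups is completely joined to the other two and there are no further edges. This is a core with two layers of periphery. Let $A$ be its adjacency matrix, and let the three columns of $Q$ be the normalized indicator vectors of the groups. Then $A$ differs from $2s\,QN_kQ^\top$ only on the diagonal of the clique, and the difference has Frobenius norm $k\sqrt{2s}$. The maps $X\mapsto QXQ^\top$ and $Y\mapsto Q^\top YQ$ preserve symmetry and increase neither the Frobenius norm nor the nonnegative rank. Hence
\[
\err_2(A)\le2s+k\sqrt{2s},\qquad \errs_2(A)\ge2s\,\errs_2(N_k)-k\sqrt{2s}.
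\]
Letting first $s\to\infty$ and then $k\to\infty$, we see that the constant $\sqrt2$ is sharp for adjacency matrices of simple graphs.
\end{example}

\section{Stationary points for semidefinite input}\label{sec:stationary}

The examples of Section \ref{sec:approx} are indefinite. In this section we assume that $N\ge0$ and $N\succeq0$, and we ask when a local method such as ANLS delivers a symmetric answer by itself. A pair of nonnegative factors $L,R\in\R^{n\times2}$ is \emph{stationary} if it satisfies the first order optimality conditions for $\|N-LR^\top\|_F^2$, namely,
\begin{equation}\label{eq:KKT}
\begin{aligned}
Z_L&:=LR^\top R-NR\ge0,&\qquad \langle L,Z_L\rangle&=0,\\
Z_R&:=RL^\top L-NL\ge0,& \langle R,Z_R\rangle&=0 .
\end{aligned}
\end{equation}
Following \cite[Section 2.4]{LNV}, we define the \emph{orthogonality defect} $\mathrm{def}_L$ of a nonnegative factor $L$ without zero columns as the cosine of the angle between its two columns.

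\subsection{A sufficient condition for symmetry}

The proof of Theorem \ref{th:stationary} starts by comparing the two stationarity conditions, as is customary in the analysis of penalized factorizations \cite{Hu,ZLLL}. Without a penalty, the factors must first be balanced by a transformation that need not preserve the nonnegative quadrant. The multipliers $Z_L$ and $Z_R$ can then contribute terms of the wrong sign, and our task is to control these terms row by row.

\begin{theorem}\label{th:stationary}
Let $N\ge0$ be positive semidefinite, and let $(L,R)$ be a stationary pair without zero columns. If $\mathrm{def}_L\le1/2$ and $\mathrm{def}_R\le1/2$, then $LR^\top$ is symmetric and positive semidefinite.
\end{theorem}

\begin{proof}
The Gram matrices $G_L=L^\top L$ and $G_R=R^\top R$ are positive definite, so there is a unique $E\succ0$ with $EG_RE=G_L$. Exchanging $L$ and $R$ replaces $E$ by $E^{-1}$, and passing to $(LD,RD^{-1})$ for a positive diagonal $D$ replaces $E$ by $DED$. Neither operation affects the assumptions or the conclusion. We may thus suppose that
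\[
E=I+eP,\qquad P=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad 0\le e<1 .
\]
Write $G_R=\left[\begin{smallmatrix}a&h\\h&b\end{smallmatrix}\right]$, where $h\geq0$, and let $c$ be the off-diagonal entry of $G_L$. Then
\begin{equation}\label{eq:gram}
c=e(a+b)+(1+e^2)h,\qquad \det G_L=(1-e^2)^2(ab-h^2)\ge3c^2,
\end{equation}
where the inequality restates $\mathrm{def}_L\le1/2$. We shall prove that $\Delta:=L-RE$ vanishes, which gives $LR^\top=RER^\top\succeq0$.

By \eqref{eq:KKT}, $N\Delta E^{-1}=-\Delta G_R+Z_L-Z_RE^{-1}$. The inner product of the left-hand side with $\Delta$ is $\tr(\Delta^\top N\Delta E^{-1})\ge0$. Using \eqref{eq:KKT} again, we get
\begin{equation}\label{eq:basic}
\langle\Delta,\Delta G_R\rangle\le-\langle RE,Z_L\rangle-\langle LE^{-1},Z_R\rangle .
\end{equation}
If $e=0$, the right-hand side is nonpositive and we are done. Assume from now on that $e>0$. Both $L^\top Z_L$ and $Z_R^\top R$ are equal to $G_LG_R-L^\top NR$, and hence $\langle LP,Z_L\rangle-\langle RP,Z_R\rangle=0$. Multiplying \eqref{eq:basic} by $1-e^2$ and adding $e$ times this identity yields
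\begin{equation}\label{eq:key}
\begin{split}
(1-e^2)\langle\Delta,\Delta G_R\rangle\le{}&\langle eLP-(1-e^2)RE,\,Z_L\rangle\\
&+\langle e(L-R)P-L,\,Z_R\rangle .
\end{split}
\end{equation}
We claim that each row contributes to the left-hand side at least as much as to the right-hand side, and strictly more if that row of $\Delta$ is nonzero. The claim implies $\Delta=0$.

Fix a row index, and denote the corresponding rows of $L,R,Z_L,Z_R$ by $(u_1,u_2)$, $(v_1,v_2)$, $(y_1,y_2)$, $(z_1,z_2)$. The row of $\Delta$ has entries
\[
d_1=u_1-v_1-ev_2,\qquad d_2=u_2-v_2-ev_1,
\]
and we set $s=|d_1|$, $t=|d_2|$. The first column contributes two terms to the right-hand side of \eqref{eq:key}:
\[
T=y_1\left[eu_2-(1-e^2)(v_1+ev_2)\right],\qquad T'=z_1\left[e(u_2-v_2)-u_1\right].
\]
To estimate them, note that $Z_L\le LG_R$ and $Z_R\le RG_L$, because $N\ge0$.
\begin{enumerate}
\item Suppose that $T>0$. Then $y_1>0$, so $u_1=0$ and $y_1\le hu_2$. Moreover, $d_1=-(v_1+ev_2)\le0$ and $eu_2=ed_2+ev_2+e^2v_1\le ed_2-d_1$. The bracket in $T$ is therefore at most $e(d_2-ed_1)$. This shows that $d_2>ed_1\ge d_1$ and that $T\le h(s+et)(t+es)$.
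\item Suppose that $T'>0$. Then $z_1>0$, so $v_1=0$ and $z_1\le cv_2$. The bracket in $T'$ equals $ed_2-u_1$. Hence $d_2>0$ and $d_1\le u_1<ed_2<d_2$. Since $ev_2=u_1-d_1\le et+s$, we obtain $T'\le c(s+et)t$.
\end{enumerate}
Thus the first column can give a positive contribution only if $d_2>d_1$, and likewise the second one only if $d_1>d_2$. As \eqref{eq:gram} is symmetric in $a$ and $b$, we may assume $d_2\ge d_1$ and discard the second column. The row contributes at least $(1-e^2)(as^2-2hst+bt^2)$ to the left-hand side of \eqref{eq:key}. Subtracting the two bounds above leaves $As^2-Bst+Ct^2$, where
\[
A=(1-e^2)a-eh,\qquad B=c+(3-e^2)h,\qquad C=(1-e^2)b-eh-ec .
\]

It remains to check that this quadratic form is positive definite. By \eqref{eq:gram}, we have $eA\le ea<c-h$, and in particular $h<c$. Also by \eqref{eq:gram},
\[
A(C+ec)=\det G_L-ch+2h^2+e^2h(c-h)\ge3c^2-ch+2h^2 .
\]
Consequently $AC>2c^2+2h^2$. On the other hand, $0\le B\le2(c+h)$, so that $B^2\le8(c^2+h^2)<4AC$. Finally, $A$ and $C$ cannot both be negative, for then $AC\le h(h+c)\le2c^2$. This proves the claim.
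\end{proof}

Corollary \ref{cor:spectral} gives two conditions that do not depend on the choice of the factors. The first can be checked on the output, and the second on the input.

\begin{corollary}\label{cor:spectral}
Let $N\ge0$ be positive semidefinite, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$.
\begin{enumerate}
\item If $(L,R)$ is stationary and the singular values of $X=LR^\top$ satisfy $\sigma_2\ge\sigma_1/\sqrt3>0$, then $X$ is symmetric.
\item If $\mu_2\ge0.95\,\mu_1>0$, then every best nonnegative rank-$2$ approximation of $N$ is symmetric.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $2\alpha$ be the angle between $\bl_1$ and $\bl_2$, and let $\bff,\bg$ be an orthonormal basis of their span such that $\bff$ bisects this angle. Every column $\bz$ of $X$ satisfies $|\bg^\top\bz|\le(\bff^\top\bz)\tan\alpha$. Hence $\sigma_2\le\|X^\top\bg\|\le\|X^\top\bff\|\tan\alpha\le\sigma_1\tan\alpha$, so $\alpha\ge\pi/6$ and $\mathrm{def}_L\le1/2$. The same argument applies to $R$, and the first statement follows.

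For the second statement, take orthonormal eigenvectors $\bu_1\ge0$ and $\bu_2$ for $\mu_1$ and $\mu_2$. If $\bu_2$ has entries of both signs, let the columns of $Q$ be its normalized positive and negative parts; otherwise, let $Q=[\bu_1\ \ |\bu_2|]$. In either case $Q\ge0$, $Q^\top Q=I$ and $NQ\ge\mu_2Q$, so the feasible matrix $NQQ^\top$ has squared error at most $\|N\|_F^2-2\mu_2^2$. A best approximation $X$ is optimally scaled, so it satisfies $\langle N,X\rangle=\|X\|_F^2$ and has squared error $\|N\|_F^2-\|X\|_F^2$. Write its singular values as $\|X\|_F\cos\beta\ge\|X\|_F\sin\beta$, with $\beta\in[0,\pi/4]$. By von Neumann's trace inequality,
\[
\sqrt2\,\mu_2\le\|X\|_F\le\mu_1\cos\beta+\mu_2\sin\beta\le\mu_2\left(\frac{\cos\beta}{0.95}+\sin\beta\right).
\]
The last factor is increasing on $[0,\pi/6]$ and is less than $1.412<\sqrt2$ at $\pi/6$. Thus $\beta>\pi/6$, and the first statement applies to any rank-$2$ NMF of $X$.
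\end{proof}

\subsection{Sharpness of the condition}

\begin{prop}\label{prop:sharp}
For every $\kappa>1/2$, there exist a positive definite matrix $0\le N\in\R^{5\times5}$ and a stationary pair $(L,R)$ such that $\mathrm{def}_L<\kappa$, $\mathrm{def}_R<\kappa$, and $LR^\top$ is not symmetric.
\end{prop}

\begin{proof}
Consider the orthonormal vectors
\[
\bff=\tfrac1{\sqrt6}(1,2,1)^\top,\qquad \bg=\tfrac1{\sqrt2}(1,0,-1)^\top,\qquad \bh=\tfrac1{\sqrt3}(1,-1,1)^\top .
\]
Fix $0<\rho<1/3$ so close to $1/3$ that $(1-3\rho^2)/(1+3\rho^2)<\kappa$. The matrix $H_2:=\bff\bff^\top+\rho\,\bg\bg^\top$ has positive entries. We can therefore fix $0<\tau<\rho$ such that $H:=H_2+\tau\bh\bh^\top>0$. For $\eta>0$, let
\[
N:=\begin{bmatrix}H&\eta\be_1&\eta\be_3\\ \eta\be_1^\top&2\eta^2/\tau&0\\ \eta\be_3^\top&0&2\eta^2/\tau\end{bmatrix}.
\]
This matrix is nonnegative, and it is positive definite because $H\succeq\tau I$. It commutes with the permutation $P$ that exchanges the indices $1,3$ and the indices $4,5$.

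Minimize $\|N-LR^\top\|_F^2$ over the pairs of the form $L=[\bl\ \ P\bl]$, $R=[\br\ \ P\br]$ with $\bl,\br\ge0$. We may normalize $\|\bl\|=\|\br\|$, in which case $\|\bl\|^2\le\|LR^\top\|_F$. Hence minimizers exist and remain bounded as $\eta\to0$. For pairs of this form $Z_L=[\bz\ \ P\bz]$, where $4\bz$ is the gradient of the restricted objective with respect to $\bl$, and similarly for $Z_R$. Every restricted minimizer thus satisfies \eqref{eq:KKT}. We study its product $X=LR^\top$ for small $\eta$.

Put $\bw(\alpha):=\bff\cos\alpha+\bg\sin\alpha$, which is nonnegative exactly when $|\alpha|\le\pi/6$ (modulo $2\pi$). The leading $3\times3$ block of $X$ can equal $H_2$ only if the leading parts of $\bl$ and $\br$ are positive multiples of $\bw(\alpha)$ and $\bw(\beta)$ where, possibly after exchanging the columns of both factors,
\begin{equation}\label{eq:admissible}
0<\alpha,\beta\le\pi/6,\qquad\tan\alpha\tan\beta=\rho .
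\end{equation}
Conversely, all such angles yield $H_2$ after a suitable scaling. Let $\mathcal K_\alpha$ be the convex cone generated by $\bw(\alpha)$ and $\bw(-\alpha)$. The projection of $\be_1$ onto the span of $\bff$ and $\bg$ is $\sqrt{2/3}\,\bw(\pi/3)$. Therefore the point of $\mathcal K_\alpha$ nearest to $\be_1$ is a positive multiple of $\bw(\alpha)$, and its squared distance from $\be_1$ is
\[
m(\alpha):=\tfrac13+\tfrac23\sin^2(\pi/3-\alpha).
\]

Let $\eta\bx$ and $\eta\by^\top$ consist of the first three entries of the fourth column and of the fourth row of $X$. By the Eckart--Young theorem and the symmetry under $P$,
\begin{equation}\label{eq:below}
\|N-X\|_F^2\ge\tau^2+2\eta^2\left(\|\be_1-\bx\|^2+\|\be_1-\by\|^2\right).
\end{equation}
On the other hand, given angles as in \eqref{eq:admissible}, we can factor $H_2$ exactly and choose the last two entries of $\bl$ and $\br$, of size $O(\eta)$, so as to realize the nearest points of $\mathcal K_\alpha$ and $\mathcal K_\beta$. If $m_*$ is the minimum of $m(\alpha)+m(\beta)$ over \eqref{eq:admissible}, the restricted minimizers therefore satisfy
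\begin{equation}\label{eq:above}
\|N-X\|_F^2\le\tau^2+2\eta^2m_*+O(\eta^4).
\end{equation}
In particular $\bx$ and $\by$ are bounded, and we can pass to a sequence $\eta\to0$ along which $\bl,\br,\bx,\by$ converge. Since $H_2$ is the unique best rank-$2$ approximation of $H$, the limit of $X$ is $H_2\oplus0$. Thus the last two entries of $\bl$ and $\br$ tend to zero, and the limits of their leading parts determine angles $\alpha_*,\beta_*$ as in \eqref{eq:admissible}. The limits of $\bx$ and $\by$ lie in $\mathcal K_{\alpha_*}$ and $\mathcal K_{\beta_*}$. Comparing \eqref{eq:below} with \eqref{eq:above}, we conclude that $m(\alpha_*)+m(\beta_*)=m_*$, and that these limits are positive multiples of $\bw(\alpha_*)$ and $\bw(\beta_*)$.

To see that $\alpha_*\ne\beta_*$, parametrize \eqref{eq:admissible} by $\tan\alpha=\sqrt\rho\exp(u)$ and $\tan\beta=\sqrt\rho\exp(-u)$. The point $u=0$, where $\alpha=\beta=\alpha_0<\pi/6$, is interior. Since $d\alpha/du=\frac12\sin2\alpha$, we find
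\[
\frac{d^2}{du^2}\big(m(\alpha)+m(\beta)\big)\Big|_{u=0}=\frac23\,\sin(2\alpha_0)\sin\left(4\alpha_0-\frac{2\pi}3\right)<0 .
\]
Hence $u=0$ is not a minimizer, $\bx$ and $\by$ have different limits, and $X$ is eventually nonsymmetric. Finally, \eqref{eq:admissible} implies $\tan\alpha_*,\tan\beta_*\ge\sqrt3\rho$. The limits $\cos2\alpha_*$ and $\cos2\beta_*$ of the two defects are thus at most $(1-3\rho^2)/(1+3\rho^2)<\kappa$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusions}

By Corollary \ref{cor:upper}, any method for rank-$2$ NMF, such as ANLS with the initialization of \cite{LNV}, becomes a method for the symmetric problem when it is followed by Algorithm \ref{alg:sym}, and its error grows by a factor of at most $\sqrt2$. The output could also serve as a starting point for the symmetric iteration of \cite[Section 4.1]{LNV}; we have not tested this numerically. By Theorem \ref{th:main}, no postprocessing can offer a constant factor for a higher rank.

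We have not determined the best constant for rank $2$ when the input is restricted to positive semidefinite matrices. We conjecture that it is $1$, that is, that $\errs_2(N)=\err_2(N)$ whenever $N\ge0$ and $N\succeq0$. Theorem \ref{th:stationary} proves this when some optimal pair has both defects at most $1/2$. Proposition \ref{prop:sharp} is not a counterexample, as it only produces stationary points, but it shows that the general case cannot be settled by proving that all stationary points are symmetric.

\end{document}
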